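# Exact Scaling Laws for Algorithmic Thinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bateni et al. model a language model as an oracle whose answer is more likely to be correct when its context contains a correct solution. A reasoning algorithm chooses the contexts but cannot see which solutions are correct. We determine the best success probability achievable with $n$ calls on hard questions, where the accuracy $p$ of an unaided call tends to zero.

Fix a decay profile that permits boosting, vanishes for long contexts, and satisfies a mild non-degeneracy condition. We prove that the optimum is $x^*(1-e^{-\theta pn})+o(1)$, for constants $x^*$ and $\theta$ that depend on the profile. We compute both constants exactly for the uniform and polynomially decaying models. For exponential decay we compute $\theta$ asymptotically near the boosting threshold. In the uniform model, butterfly networks attain the optimal rate and no genetic algorithm does.

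We also show that, for every decaying oracle and every context size $k\ge2$, $O(1/(p\epsilon^2))$ calls come within $\epsilon$ of the limit of $k$-way branching. For small $\epsilon$ and $p\le\epsilon/100$, this is optimal in the worst case over oracles.

## 1 Introduction

Suppose a language model answers a hard question correctly with a small probability $p$. Among $n$ independent attempts, one is correct with probability about $1-e^{-pn}$. This is the pass@$n$ curve. Turning it into a single correct answer requires a verifier. When no verifier is available, methods such as Recursive Self-Aggregation [VJM+25] repeatedly ask the model to merge earlier attempts. Each merge costs a call and may lose the only correct solution. How much of the pass@$n$ curve survives?

Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri [BCG+25] introduced a framework in which this question is precise. For their *decaying models*, they identify the ceiling on the success probability when calls are unlimited. They also show that a *genetic algorithm*, which merges random samples from the previous generation, approaches this ceiling.

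With exponential decay, their algorithm comes within $\epsilon$ of the ceiling using
$$O\!\left(\frac{\log(1/\epsilon)\log(1/p)}{p\,\epsilon^3}\right)$$
calls [BCG+25, Corollary 7.5]. They give no lower bound on the number of calls beyond the $1/p$ needed to see a correct solution. They ask for the trade-off between quality, parallelism and calls, and they suggest that giving up parallelism might save logarithmic factors.

We determine how far these results can be improved on hard questions.

### 1.1 Our Results

Our lower bounds apply to all reasoning algorithms in the sense of [BCG+25], with arbitrary depth, context sizes and reuse of solutions.

**A scaling law.** Let $f(k)$ be the accuracy of the oracle on a context of size $k$ that contains a correct solution. We fix $f$ and let $p\to0$. We assume that $f(k)\to0$, that $kf(k)>1$ for some $k$, and a non-degeneracy condition at $k=1$ (Definition 2.1). Theorem 4.3 shows that the optimal success probability with $n$ calls is
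$$x^*\left(1-e^{-\theta pn}\right)+o(1),$$
uniformly in $n$. So the lack of a verifier rescales the two axes of the pass@$n$ curve and preserves its shape. The factor $x^*$ is the ceiling of [BCG+25]. We call $\theta$ the *yield*.

The following table gives the constants for the three models of [BCG+25]. Its last column gives the rate that replaces $\theta$ for the best genetic algorithm, optimized over all population and context sizes (Theorem 4.5).

| Model | Ceiling $x^*$ | Yield $\theta$ | Best genetic rate |
|---|---|---|---|
| Uniform, $1/k<q<1$ | positive root of $x=q(1-(1-x)^k)$ | $x^*/q$ | positive root of $t=1-e^{-kqt}$ |
| Polynomial, $0<q<1$ | $2-2^q$ | $1$ | $1$ |
| Exponential, $q\downarrow 1/2$ | $2-1/q$ | $(1+o(1))(x^*)^2/4$ | $(1+o(1))(x^*)^2/8$ |

The genetic rate is strictly below the yield throughout the first row. The first and third ceilings are from [BCG+25], where no closed form was found for the second.

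**Parallelism.** For the uniform and exponential models, we come within any fixed $\epsilon$ of the scaling law at a depth that is optimal up to an additive constant. Further depth does not even improve the leading constant in the number of calls.

**The worst-case number of calls.** For every decaying model and every $k\ge2$, a genetic algorithm comes within $\epsilon$ of the limit of $k$-way branching using $O(1/(p\epsilon^2))$ calls (Theorem 7.1). Conversely, for $\epsilon\le1/20$ and $p\le\epsilon/100$, some exponentially decaying model forces every algorithm to make $\Omega(1/(p\epsilon^2))$ calls (Theorem 7.2). If first $p\to0$ and then $\epsilon\to0$, the worst-case leading constant over the profiles of Definition 2.1 is exactly $2/e$ (Corollary 7.3).

### 1.2 Technical Overview

We read an execution backwards. Each call independently decides whether it would recognize a correct solution in its context. Following the calls that would, starting from the output, traces out a random *cluster*. The algorithm succeeds exactly when some call in this cluster solves the question unaided.

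**Impossibility.** The cluster becomes large with probability at most about $x^*$. Once it is large, it covers at most a $\theta$ fraction of the calls in expectation, counting only calls that can solve the question unaided. Jensen's inequality then gives the exponential form of the law. We bound $\theta$ by summing a correlation inequality over all calls. The number of times that each solution is reused drops out of this sum.

**Algorithms.** Almost the whole budget goes to disjoint copies of one constant-size block. The block is designed to carry a rare correct solution into a small set of outputs. A cheap genetic algorithm then extracts that solution. Balanced reuse within the block matters, because independent sampling leaves a constant fraction of the solutions unread.

### 1.3 Other Work on Amplification and Cascades

Amplification by recursive composition goes back to Moore and Shannon [MS56] and Valiant [Val84], and Boppana [Bop85] proved lower bounds for formulas. Layered versions with finite width appear in [HMP06, PPV16]. These works concern computing threshold functions. Recent analyses of language model inference treat aggregation trees under a budget [LKP26], pipelines with critics and comparators [SBN+26], and best-of-$N$ with an imperfect selector [YIO26]. Their models differ from the one studied here.

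Several of our tools are borrowed.

- Clusters are the live-edge representation of cascades [KKT03]. We explore them in the manner standard for random graphs; see [NP10].
- Lemma 2.2 is the induction behind [BCG+25, Proposition 4.6].
- Lemma 3.1 uses the duality between a Wright–Fisher population and its ancestors; compare [KN97].
- Lemonnier, Scaman and Vayatis [LSV14, LSV16] bound cascades by combining positive correlation with the transformation $-\log(1-t)$, and Lemma 4.7 follows their idea. Their bounds depend on the spectral radius of a symmetrized matrix, which unrestricted reuse can make arbitrarily large. Our version depends only on the context sizes.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $H(t)=-\log(1-t)$. We use Harris's inequality [Har60]: for decreasing events determined by finitely many independent coins, the probability of the intersection is at least the product of the probabilities. A Galton–Watson process with offspring generating function $P$ survives with probability equal to the largest root in $[0,1]$ of $t=1-P(1-t)$.

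**Decaying model.** Every solution is correct or wrong. A decaying model is given by functions $f\ge g$ from $\mathbb N$ to $[0,1]$. A call with a context of size $k$ is correct with probability $f(k)$ if the context contains a correct solution, and with probability $g(k)$ otherwise. Each call uses fresh randomness. We write $p=g(0)$.

If the $k$ context entries are independently correct with probability $z$, the call is correct with probability
$$F_k(z)=f(k)-(f(k)-g(k))(1-z)^k .$$
For $k\ge2$, let $x_k^*$ be the largest fixed point of $F_k$ in $[0,1]$. When $p>0$, it is the limiting success probability of $k$-way branching.

**Reasoning algorithm.** An algorithm is a sequence of contexts $(S_1,\dots,S_n)$, where $S_v$ is a multiset of calls earlier than $v$. Its output is the last call. The sequence may be random, but it is chosen without access to correctness. We put $k_v=|S_v|$ and call $v$ a *leaf* if $k_v=0$. The depth is the number of edges on a longest dependency path.

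**Hard questions.** We let $p$ tend to zero and keep the ability to use a correct solution fixed.

**Definition 2.1 (Boostable family).** Let $f,\gamma:\mathbb N\to[0,1]$ satisfy $f(0)=0$ and $\gamma(0)=1$. For $p\in(0,1)$, let $\mathcal A_p$ be the decaying model given by the pair $(\max\{f,p\gamma\},\,p\gamma)$. The family $(\mathcal A_p)$ is *boostable* if

1. $f(k)\to0$ as $k\to\infty$;
2. $\mu:=\sup_k kf(k)>1$;
3. $f(1)<1$ or $\gamma(1)=0$.

We write $\mathrm{OPT}_p(n)$ for the best success probability with at most $n$ calls to $\mathcal A_p$.

The three models of [BCG+25] give the following boostable families, where $j\ge1$.

- *Uniform:* $f(j)=q\mathbf 1_{\{j\le k\}}$ and $\gamma\equiv1$, with $1/k<q<1$.
- *Exponential decay:* $f(j)=q^{j-1}$ and $\gamma(j)=0$, with $1/2<q<1$.
- *Polynomial decay:* $f(j)=j^{-q}$ and $\gamma(j)=0$, with $0<q<1$.

For a boostable family, put $\phi_k(z)=f(k)(1-(1-z)^k)$. The map $F_k$ of every $\mathcal A_p$ is at least $\phi_k$. The *ceiling* $x^*$ is the largest fixed point of any $\phi_k$ with $k\ge2$. It exists and is positive by conditions 1 and 2. For $k\ge2$ and $f(k)>0$, the ratio $\phi_k(z)/z$ is strictly decreasing. Hence $\phi_k(z)<z$ for all $z>x^*$ and $k\ge2$.

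**Copies.** If $f(1)=1$ and $\gamma(1)=0$, a call with a context of size one has the same correctness as its input. We call it a *copy*. Replacing every copy by its input preserves the success probability, so in impossibility proofs we assume that there are no copies.

**Clusters.** In any decaying model, give each call $v$ two independent coins. The call is a *seed* with probability $g(k_v)$. It is *open* with probability $r(k_v)$, where $r=(f-g)/(1-g)$ and $0/0=0$. Declare $v$ correct if it is a seed, or if it is open and $S_v$ contains a correct call. This reproduces the oracle.

For a set $A$ of calls, the *cluster* $C(A)$ is the smallest set that contains $A$ and contains the context of each of its open members. Some call in $A$ is correct if and only if $C(A)$ contains a seed.

For a boostable family, define
$$Y(A)=\sum_{v\in C(A)}\gamma(k_v).$$
Let $Y$ be this sum for the cluster of the output, and let $T$ be the size of that cluster. Under $\mathcal A_p$, a call $v$ is open with probability at most $f(k_v)$, and this probability tends to $f(k_v)$ as $p\to0$. *In all statements about $Y(A)$, $Y$ and $T$, we open $v$ with probability exactly $f(k_v)$.*

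Clusters grow when more calls are open. The inequality $1-p\gamma\ge(1-p)^\gamma$ and the union bound therefore give, respectively,
$$\Pr[\text{success}]\le \mathbb E\left[1-(1-p)^Y\right],\qquad \Pr[\text{success}]\le p\,\mathbb EY. \tag{1}$$
For a fixed algorithm and a fixed set $A$, as $p\to0$,
$$\Pr[A\text{ contains a correct call}]=p\,\mathbb EY(A)+o(p). \tag{2}$$

**Lemma 2.2.** Let $s,x\in[0,1]$ satisfy $s+\phi_{k_v}(x)\le x$ for every call $v$. Then $\mathbb E[1-(1-s)^T]\le x$.

*Proof.* Fix the contexts. Make every call a seed with probability $s$ and open with probability $f(k_v)$. The expectation is then the probability that the output is correct.

Suppose each call before $v$ is correct with probability at most $x$. By Harris's inequality, all of $S_v$ is wrong with probability at least $(1-x)^{k_v}$. So $v$ is correct with probability at most $s+\phi_{k_v}(x)\le x$, and the lemma follows by induction. ∎

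## 3 Reasoning Algorithms

**Genetic algorithm.** We number the layers backwards. Layer $0$ is the output call, and layer $L$ is the initial population of leaves. Layer $j$ has $w_j$ members. Each call in layer $j-1$ draws its $k_j$ context entries independently and uniformly from layer $j$.

The following lemma replaces the Chernoff analysis in [BCG+25, Lemma 3.4]. It allows any independent initial population. It also allows $w_L=\infty$, meaning that every draw from layer $L$ returns a new independent solution.

**Lemma 3.1.** Consider any decaying model. Let $z_0,\dots,z_L\in(0,1]$ satisfy $z_{j-1}\le F_{k_j}(z_j)$. Suppose the members of layer $L$ are independently correct with probability at least $z_L$. Let $\sigma_j$ be an upper bound on the probability that the cluster of the output meets layer $j$. Then the genetic algorithm succeeds with probability at least
$$z_0-\sum_{j=1}^L\frac{\sigma_j}{z_jw_j}.$$

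*Proof.* First, let $a$ be the number of distinct values among $b$ uniform draws from a set of size $w$. We claim that
$$\mathbb E(1-z)^a\le(1-z)^b+\frac{\mathbf 1_{\{b>0\}}}{zw}. \tag{3}$$
This is clear for $b=0$. For $b>0$, mark each element independently with probability $z$, and let $X$ be the marked fraction. Computing in two ways the probability that no draw is marked gives $\mathbb E(1-z)^a=\mathbb Eh(X)$, where $h(x)=(1-x)^b$. By Taylor's formula,
$$h(x)=h(z)+h'(z)(x-z)+(x-z)^2R(x),\qquad R(x)=\int_0^1(1-t)\,h''(z+t(x-z))\,dt .$$
Since $h''$ is non-increasing on $[0,1]$, so is $R$. Also $z^2R(0)=1-h(z)+zh'(z)\le1$. Hence $\mathbb Eh(X)\le h(z)+\operatorname{Var}(X)/z^2$, which proves (3).

Now let $a_j$ be the number of cluster members in layer $j$. Let $b_j$ be the number of draws made by open cluster members of layer $j-1$. Let $E_j$ be the event that the cluster has no seed in layers $0,\dots,j-1$, and put
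$$\Psi_j=\mathbb E\left[\mathbf 1_{E_j}(1-z_j)^{a_j}\right].$$
Then $\Psi_0=1-z_0$, and the failure probability is at most $\Psi_L$.

Average $\mathbf 1_{E_j}(1-z_j)^{b_j}$ over the coins of layer $j-1$. With $g=g(k_j)$ and $r=r(k_j)$, each cluster member of that layer contributes the factor
$$(1-g)\left(1-r+r(1-z_j)^{k_j}\right)=1-F_{k_j}(z_j)\le1-z_{j-1}.$$
Thus $\mathbb E[\mathbf 1_{E_j}(1-z_j)^{b_j}]\le\Psi_{j-1}$. Applying (3) to the draws into layer $j$ gives $\Psi_j\le\Psi_{j-1}+\sigma_j/(z_jw_j)$. Summing over $j$ finishes the proof. ∎

Suppose the bounds $\sigma_j>0$ hold for every choice of widths. Put $\Sigma=\sum_{j=1}^L\sqrt{\sigma_j/z_j}$ and take $w_j=\lceil(2\Sigma/\epsilon)\sqrt{\sigma_j/z_j}\,\rceil$. We obtain
$$\text{success probability}\ \ge z_0-\epsilon/2,\qquad \text{number of calls}\ \le1+L+2\Sigma^2/\epsilon. \tag{4}$$

**Extracting one correct solution.** A linear number of calls brings a single correct solution to the output with probability close to the ceiling.

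**Lemma 3.2.** Fix a boostable family, $\epsilon>0$, and $k$ with $\nu=kf(k)>1$. There is a constant $K$, independent of $p$ and $w$, with the following property. Started from any $w$ solutions of which at least one is correct, a genetic algorithm with at most $Kw$ calls and depth at most $\log_\nu w+K$ succeeds with probability at least $x^*-\epsilon$.

*Proof.* Uniform draws from the given solutions are independently correct with probability at least $y_0=1/w$. This is the case $w_L=\infty$ of Lemma 3.1.

For $\lceil\log_\nu w\rceil$ rounds, use context size $k$ and put $y_{i+1}=\phi_k(y_i)$. Since $(1-y)^k\le1/(1+ky)$, we have $1/y_{i+1}\le(1/y_i+k)/\nu$. Therefore
$$1/y_i\le w\nu^{-i}+k/(\nu-1).$$
After these rounds, $y_i$ is at least a positive constant. Now switch to a context size that attains $x^*$. Iterating its map a bounded number of times gives a value of at least $x^*-\epsilon/2$.

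Apply (4) to the reversed sequence, with $\sigma_j=1$. We have $\Sigma\le\sum_iy_i^{-1/2}=O(\sqrt w)$, so the number of calls is $O(w)$. ∎

**Block algorithm.** A *block* is a deterministic algorithm together with a designated set $A$ of its calls. The block algorithm has two steps.

1. Run many independent instances of the block and collect all designated solutions.
2. Apply Lemma 3.2 to the collected solutions.

## 4 Optimal Success Probability

Throughout this section we fix a boostable family.

### 4.1 Exploring the cluster

Start with the active set $A_0$ consisting of the output call. In each step, remove the latest active call and reveal its context and whether it is open. If it is open, add its context to the active set. Let $A_m$ be the active set after $m$ steps, where an empty set stays empty.

Calls are processed in decreasing order, so $A_m\ne\emptyset$ exactly when $T>m$. The cluster of the output consists of the processed calls together with $C(A_m)$. Every call that can belong to $C(A_m)$ precedes all processed calls, so its coin has not been revealed.

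**Lemma 4.1.**

(a) We have $\limsup_{p\to0}\sup_n\mathrm{OPT}_p(n)\le x^*$.

(b) Fix $c,\eta>0$ and $y\ge0$, and let $n=\lfloor c/p\rfloor$. For each $p$, consider a possibly randomized algorithm with at most $n$ calls and no copies. Suppose that for every fixed $m$ and all small $p$,
$$\mathbb E\left[Y(A_m)\mid\text{first }m\text{ steps}\right]\le yn\qquad\text{whenever }|A_m|\le\eta n .$$
Then the success probability is at most $x^*(1-e^{-yc})+o(1)$.

*Proof.* Fix $x>x^*$. We claim that there is an $m$ such that $\Pr[T>m]\le x$ for every algorithm without copies. We also claim that for small $p$, no algorithm succeeds with probability above $x$. Both claims are trivial if $x\ge1$.

Otherwise, choose $x'\in(x^*,x)$. For every context size in use we have $\phi_k(x')<x'$, and $\phi_k(x')\to0$ as $k\to\infty$. So a single $s>0$ satisfies the hypothesis of Lemma 2.2, with $x'$, for all algorithms without copies. For $p\le s$, inequality (1) and $Y\le T$ bound the success probability by $x'$. This proves (a). Lemma 2.2 also gives $\Pr[T>m]\le x'/(1-(1-s)^m)$, which is at most $x$ for large $m$.

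Fix such an $m$. If $|A_m|>\eta n$, then one of the first $m$ processed calls was open and had a context larger than $\eta n/m$. This has probability at most $m\sup_{k>\eta n/m}f(k)=o(1)$.

Finally, $Y\le m+Y(A_m)$. By (1) and the conditional Jensen inequality, the success probability is at most
$$pm+o(1)+\Pr[T>m]\left(1-(1-p)^{yn}\right)\le x(1-e^{-yc})+o(1).$$
Letting $x\downarrow x^*$ proves (b). ∎

### 4.2 The scaling law

**Definition 4.2 (Yield).** Let $\theta_\eta$ be the supremum of $\mathbb EY(A)/n$ over all $n$ and all blocks with at most $n$ calls and $|A|\le\eta n$. The *yield* is $\theta=\lim_{\eta\downarrow0}\theta_\eta\in[0,1]$.

The limit exists because $\theta_\eta$ is monotone in $\eta$. Proposition 4.6 will show that it is positive.

**Theorem 4.3 (Scaling law).** For every boostable family,
$$\lim_{p\to0}\ \sup_{n\ge1}\left|\mathrm{OPT}_p(n)-x^*\left(1-e^{-\theta pn}\right)\right|=0 .$$
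Moreover, fix $\epsilon>0$ and $k$ with $\nu=kf(k)>1$. For all small $p$ and all $n$, success probability $\mathrm{OPT}_p(n)-\epsilon$ is attained with at most $n$ calls and depth $\log_\nu(1/p)+O(1)$. The constant depends only on the family, $k$ and $\epsilon$.

*Proof.* We first fix $c>0$ and take $n=\lfloor c/p\rfloor$.

*Upper bound.* We may assume that the algorithm is deterministic. The coins that determine $C(A_m)$ are unrevealed, so the hypothesis of Lemma 4.1(b) holds with $y=\theta_\eta$. Now let $\eta\downarrow0$.

*Lower bound.* We may assume $0<\epsilon<\theta$. Take $K$ from Lemma 3.2 and put $\eta=\epsilon/K$. Choose an integer $B$ and a block with at most $B$ calls such that $|A|\le\eta B$ and $\mathbb EY(A)\ge(\theta-\epsilon)B$.

Run the block algorithm with $\lfloor(1-\epsilon)n/B\rfloor$ instances. It collects at most $\eta n$ solutions, so its second step uses at most $\epsilon n$ calls. By (2), it succeeds with probability at least
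$$(x^*-\epsilon)\left(1-e^{-(1-\epsilon)(\theta-\epsilon)c}\right)-o(1).$$
Its depth is at most $B+\log_\nu n+K$. Since $\epsilon$ is arbitrary, this matches the upper bound.

*Uniformity.* The function $\mathrm{OPT}_p$ is non-decreasing, and the limit curve increases continuously from $0$ to $x^*$. Convergence on a fine finite grid of values of $c$, together with Lemma 4.1(a), therefore gives uniform convergence. Using only the algorithms for these grid points gives the depth bound. ∎

Suppose $\mu<\infty$. The expected number of paths of length $j$ that lead back from the output through open calls is at most $\mu^j$. By (1), an algorithm of depth $L$ succeeds with probability at most $p\sum_{j\le L}\mu^j$. So any fixed positive success probability requires depth $\log_\mu(1/p)-O(1)$, however many calls are made.

The depth in Theorem 4.3 matches this whenever the supremum $\mu$ is attained. This is the case in the uniform and exponential families.

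### 4.3 The best genetic algorithm

For $\nu>1$, let $\alpha(\nu)$ be the positive root of $t=1-e^{-\nu t}$, and let
$$\rho(\nu)=1-\frac{1+\log\nu}{\nu}.$$
Put $\alpha(\infty)=\rho(\infty)=1$. A class of algorithms *achieves rate* $y$ if, for every $c>0$, it attains success probability at least $x^*(1-e^{-yc})-o(1)$ with at most $c/p$ calls.

**Lemma 4.4.** In every boostable family, genetic algorithms achieve rate $\rho(\mu)$. If $\gamma\equiv1$, they achieve rate $\alpha(\mu)$.

*Proof.* Fix $\epsilon\in(0,1)$, a context size $k$ with $\nu=kf(k)>1$, and $\beta\in(1/\nu,1]$. Take $K$ from Lemma 3.2 and an integer $R\ge K/\epsilon$. Let $n=\lfloor c/p\rfloor$.

In order of execution, use generations $0,\dots,R$ of sizes $s_i=\lfloor\beta^iW\rfloor$, where $W\sum_{i=0}^R\beta^i=(1-\epsilon)n$. Generation $0$ consists of leaves, and the others have context size $k$. Then apply Lemma 3.2 to generation $R$, at a cost of at most $Kn/R\le\epsilon n$ calls. The whole procedure is a genetic algorithm.

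Let $X_i$ be the number of correct solutions in generation $i$, and let $c_i=\lim_{p\to0}ps_i$. Given the past, $X_{i+1}$ is binomial with parameters $s_{i+1}$ and $F_k(X_i/s_i)$. For each fixed value of $X_i$, this law tends to the Poisson law with mean $\beta\nu X_i+\gamma(k)c_{i+1}$. Also, $X_0$ tends to the Poisson law with mean $c_0$.

Hence $(X_0,\dots,X_R)$ converges in law to a branching process with Poisson$(\beta\nu)$ offspring and Poisson immigration. The line of each initial individual or immigrant survives with probability $\alpha(\beta\nu)$. By Poisson thinning,
$$\liminf_{p\to0}\Pr[X_R>0]\ge1-\exp\Big(-\alpha(\beta\nu)\Big(c_0+\gamma(k)\sum_{i=1}^Rc_i\Big)\Big).$$

If $\gamma\equiv1$, take $\beta=1$. The exponent is then $-(1-\epsilon)c\,\alpha(\nu)$.

For general $\gamma$, take $\beta=(\log\nu)/(\nu-1)$. Then $\alpha(\beta\nu)=1-1/\nu$ and $c_0\ge(1-\beta)(1-\epsilon)c$. The exponent is at most $-(1-\epsilon)c\,\rho(\nu)$, because $(1-\beta)(1-1/\nu)=\rho(\nu)$.

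In both cases, let $\epsilon\to0$ and choose $k$ so that $\nu\to\mu$. ∎

**Theorem 4.5.** Consider a boostable family with $f(k)<1$ for all $k\ge2$, and fix $c>0$. As $p\to0$, the best success probability of a genetic algorithm with at most $c/p$ calls tends to

- $x^*(1-e^{-\alpha(\mu)c})$ if $\gamma\equiv1$;
- $x^*(1-e^{-\rho(\mu)c})$ if $\gamma(k)=0$ for all $k\ge1$.

*Proof.* Lemma 4.4 gives the lower bounds. If $\mu=\infty$, the upper bounds follow from $\theta\le1$. So assume $\mu<\infty$.

A layer of copies turns $b$ draws into at most $b$ independent uniform draws from its input layer. Deleting such a layer, and drawing directly from its input layer, can therefore only help. If the output is a copy, we replace it by one call of its input layer. We may thus assume that every call is open with probability at most some constant $\bar f<1$.

We verify the hypothesis of Lemma 4.1(b). Condition on the first $m$ steps and write $A=A_m$. The contexts of the unprocessed calls still consist of independent uniform draws. Let $\tau_v$ be the conditional probability that $v\in C(A)$.

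Fix $W\ge2$, and call a layer *narrow* if it has at most $W$ calls. All calls in a narrow layer are closed with probability at least $(1-\bar f)^W$. Since $A$ lies in two consecutive layers, $C(A)$ meets at most $1+(1-\bar f)^{-W}$ narrow layers in expectation. So the sum of $\tau_v$ over all narrow layers is at most a constant $M_W$.

Let $U$ be the set of calls outside $A$ and outside the narrow layers. Consider $u\in U$ in layer $j$, and let $b$ be the number of draws made by open members of $C(A)$ in layer $j-1$. By Jensen's inequality,
$$1-\tau_u=\mathbb E(1-1/w_j)^b\ge(1-1/w_j)^{\mathbb Eb},\qquad \mathbb Eb\le\mu\sum_{v\in\text{layer }j-1}\tau_v .$$
Put $\mu'=\mu WH(1/W)$. The function $wH(1/w)$ decreases to $1$ as $w\to\infty$. Taking logarithms and summing over $U$ gives
$$\sum_{u\in U}H(\tau_u)\le\mu'\sum_{v\in U,\ v\text{ not a leaf}}\tau_v+\mu'(|A|+M_W). \tag{5}$$

Assume $|A|\le\eta n$. The calls outside $U$ contribute at most $\eta n+M_W$ to $\mathbb EY(A)$.

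If $\gamma\equiv1$, let $t=\frac1n\sum_{u\in U}\tau_u$. Convexity of $H$ and (5) give $H(t)-\mu't\le\mu'(\eta+M_W/n)$. The function $H(t)-\mu t$ is positive and increasing for $t>\alpha(\mu)$. So $t$ exceeds $\alpha(\mu)$ by an arbitrarily small amount once $W$ is large, $\eta$ is small and $n$ is large.

If $\gamma$ is supported on leaves, we use $\max_t(\mu't-H(t))=\mu'-1-\log\mu'=\mu'\rho(\mu')$. By (5),
$$\sum_{u\in U,\ u\text{ a leaf}}\tau_u\le\frac1{\mu'}\sum_{u\in U}\left(\mu'\tau_u-H(\tau_u)\right)+|A|+M_W\le(\rho(\mu')+\eta)n+M_W .$$

In each case, Lemma 4.1(b) applies with any $y$ above the claimed rate. ∎

### 4.4 Bounds on the yield

**Proposition 4.6.** Every boostable family satisfies $\theta\ge\rho(\mu)$ and $\theta\ge(x^*)^2/4$.

*Proof.* The first bound follows from Lemma 4.4 and Theorem 4.3. For the second, write $x=x^*$ and let the context size $k$ attain the ceiling.

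*Case $k\ge3$.* Put $\nu=kf(k)$ and $u=1-1/\nu$. Since $(1-(1-x)^k)/k$ is non-increasing in $k$,
$$\frac1\nu=\frac{1-(1-x)^k}{kx}\le1-x+\frac{x^2}3,$$
so $u\ge x(1-x/3)$. Moreover,
$$\theta\ge\rho(\nu)=\sum_{j\ge2}\frac{u^j}{j(j-1)}\ge\frac{u^2}2\left(1+\frac u3\right).$$
If $x\le3/4$, then $u\ge3x/4$ and $\theta\ge9x^2/32$. Otherwise $u\ge2x/3\ge1/2$ and $\theta\ge7x^2/27$. Both bounds exceed $x^2/4$.

*Case $k=2$.* Put $q=f(2)$, so that $x=2-1/q$. Let $u=1/(2q)$ and $\beta=(1+u)/2=1-x/4$.

Build a block with generations $0,\dots,R$ of sizes $2\lfloor\beta^iW\rfloor$, where $W$ is large. Generation $0$ consists of leaves, and $A$ is generation $R$. To form the contexts of generation $i+1$, shuffle generation $i$ uniformly and cut it into consecutive pairs. Use an initial segment of the pairs twice and the remaining pairs once. The fraction of pairs used twice tends to $2\beta-1=u$ as $W\to\infty$.

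Fix a leaf. Follow the open calls that read it, then the open calls that read those, and so on. The leaf lies in $C(A)$ exactly when this process reaches generation $R$. At most $2^R$ calls per generation are involved. As $W\to\infty$, they lie in distinct pairs with probability tending to one, and their numbers of uses become independent.

The process therefore converges to a Galton–Watson process. Its offspring law is $\mathrm{Bin}(2,q)$ with probability $u$ and $\mathrm{Bin}(1,q)$ otherwise. Its survival probability is the positive root of $t=(1+u)qt-uq^2t^2$, which is $t=x$.

In the limit, the leaves form at least a $1-\beta$ fraction of the block, and $A$ forms at most a $\beta^R$ fraction. Fix the shuffles that maximize $\mathbb EY(A)$. Letting $W\to\infty$ and then $R\to\infty$ gives $\theta\ge(1-\beta)x=x^2/4$. ∎

Our upper bounds on the yield come from the next lemma. Define
$$\psi_k(t)=H(t)-kH(f(k)t).$$

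**Lemma 4.7.** Consider a block in which $f(k_v)<1$ for every call, and let $\tau_v=\Pr[v\in C(A)]$. Then
$$\sum_{v\notin A}\psi_{k_v}(\tau_v)\le\sum_{v\in A}k_vH(f(k_v)).$$

*Proof.* Whether $v\in C(A)$ depends only on calls after $v$. So the increasing event that $v$ is an open member of $C(A)$ has probability $f(k_v)\tau_v$.

A call $u\notin A$ lies outside $C(A)$ exactly when this event fails for every $v$ that reads $u$. Harris's inequality gives
$$H(\tau_u)\le\sum_{v:\,u\in S_v}H(f(k_v)\tau_v)<\infty .$$
Sum this over $u\notin A$. Each $v$ appears on the right at most $k_v$ times. Now move the terms with $v\notin A$ to the left. ∎

## 5 Uniform Model

In the uniform model, Lemma 4.7 is matched by a block in which every solution outside the last generation is read exactly $k$ times.

**Theorem 5.1.** For the uniform family with $1/k<q<1$, the yield is $\theta=x^*/q$.

*Proof.* The ceiling satisfies $x^*=q(1-(1-x^*)^k)$. So $t_0=x^*/q\in(0,1)$ is the positive root of $t=1-(1-qt)^k$.

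*Upper bound.* Write $\psi=\psi_k$, and note that $\psi_j\ge\psi$ for every $j$. We claim that $\psi'(t_0)>0$ and
$$\psi(t)\ge\psi'(t_0)(t-t_0)\qquad\text{for }0\le t<1. \tag{6}$$

The sign of $\psi''(t)$ is that of $\left(\frac{1-qt}{1-t}\right)^2-kq^2$, which increases to infinity. So for some $t_1\in[0,1)$, the function $\psi$ is concave on $[0,t_1]$ and convex on $[t_1,1)$.

We have $\psi(0)=\psi(t_0)=0$ and $\psi'(0)=1-kq<0$. Hence $\psi$ is negative on $(0,t_1]$ and at all small positive $t$. It follows that $t_0>t_1$ and, by convexity, that $\psi'(t_0)>0$. Convexity gives (6) on $[t_1,1)$. The inequality also holds at $0$, so concavity extends it to $[0,t_1]$.

Lemma 4.7 and (6) give $\psi'(t_0)\sum_{v\notin A}(\tau_v-t_0)\le kH(q)|A|$. Therefore $\mathbb EY(A)\le t_0n+O(|A|)$, and $\theta\le t_0$.

*Lower bound.* We use the butterfly network. Its calls are the pairs $(i,a)$ with $0\le i\le R$ and $a\in\{1,\dots,k\}^R$. The calls with $i=0$ are leaves. For $i\ge1$, the call $(i,a)$ reads the $k$ calls $(i-1,b)$ such that $b$ agrees with $a$ outside coordinate $i$. Let $A$ consist of the calls with $i=R$. They form a $1/(R+1)$ fraction of the block.

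The calls that depend on a given call $v$ form a complete $k$-ary tree, because each step changes a different coordinate. Thus $\Pr[v\in C(A)]$ is at least the survival probability of a Galton–Watson process with $\mathrm{Bin}(k,q)$ offspring. That probability is $t_0$. Letting $R\to\infty$ gives $\theta\ge t_0$. ∎

Since $(1-qt)^k<e^{-kqt}$ for $t\in(0,1]$, we have $\alpha(kq)<\theta$. By Theorem 4.5, genetic algorithms are therefore strictly suboptimal for every such $k$ and $q$.

For example, take $k=2$ and $q=0.6$. Then $\theta=5/9$, while $\alpha(1.2)\approx0.314$. As $p\to0$, the best genetic algorithm needs about $77\%$ more calls than necessary for every positive target below the ceiling.

## 6 Exponentially and Polynomially Decaying Models

We first compute the two ceilings. The exponential case is [BCG+25, Lemma 7.3].

**Lemma 6.1.** The ceiling is $2-1/q$ for exponential decay and $2-2^q$ for polynomial decay.

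*Proof.* Put $y=1/f(2)-1\in(0,1)$. In both cases the claimed value is $x=1-y$, the positive fixed point of $\phi_2$. It suffices to show $\phi_k(x)\le x$ for all $k\ge2$, or equivalently
$$1+y+\dots+y^{k-1}\le1/f(k).$$
Write $1/f(k)=d_1+\dots+d_k$, so that $d_1=1$ and $d_2=y$. We show that $d_k\ge y^{k-1}$.

For exponential decay, $d_k=yq^{2-k}\ge y$ for $k\ge2$.

For polynomial decay, $d_k=\int_0^1q(k-1+t)^{q-1}dt$. The integrand is log-convex in $k$, so Cauchy–Schwarz gives $d_k^2\le d_{k-1}d_{k+1}$. Hence $d_{k+1}/d_k\ge d_2/d_1=y$. ∎

### 6.1 Polynomial Decay

**Corollary 6.2.** For polynomial decay with fixed $0<q<1$, uniformly in $n$ as $p\to0$,
$$\mathrm{OPT}_p(n)=(2-2^q)\left(1-e^{-pn}\right)+o(1).$$

*Proof.* Here $kf(k)=k^{1-q}$ is unbounded, so Proposition 4.6 gives $\theta=1$. Apply Theorem 4.3 and Lemma 6.1. ∎

### 6.2 Exponential Decay

Write $q=(1+\delta)/2$, so that $x^*=\delta/q\in[\delta,2\delta]$. We consider $1/2<q\le1/\sqrt3$. In this range $kf(k)\le1$ for all $k\ge3$, so $\mu=1+\delta$.

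**Lemma 6.3.** For $1/2<q\le1/\sqrt3$, every block with at most $n$ calls satisfies
$$\mathbb EY(A)\le3|A|+nH(\delta^2).$$

*Proof.* Replace copies by their inputs, both in contexts and in $A$. This preserves $Y(A)$ and does not increase $|A|$. We now bound the terms in Lemma 4.7.

- For leaves, $\psi_0(t)=H(t)\ge t$.
- For $k\ge3$, convexity gives $kH(f(k)t)\le kf(k)H(t)\le H(t)$, so $\psi_k\ge0$.
- For $k=2$, we have $1-qt=(1-q)+q(1-t)\ge2\sqrt{q(1-q)(1-t)}$. Therefore
$$\psi_2(t)=\log\frac{(1-qt)^2}{1-t}\ge\log(4q(1-q))=-H(\delta^2).$$

Each non-leaf in $A$ contributes at most $kf(k)/(1-f(k))\le2q/(1-q)<3$ to the right-hand side of Lemma 4.7. Each leaf in $A$ contributes $0$ there and $1$ to $Y(A)$. The bound follows. ∎

**Corollary 6.4.** As $q\downarrow1/2$, the yield is $(1+O(\delta))(x^*)^2/4$, and the best genetic rate is $(1+O(\delta))(x^*)^2/8$.

*Proof.* Proposition 4.6 and Lemma 6.3 give $(x^*)^2/4\le\theta\le H(\delta^2)$. Theorem 4.5 gives the genetic rate $\rho(1+\delta)=\delta^2/2+O(\delta^3)$. Now use $\delta=(1+\delta)x^*/2$. ∎

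## 7 Convergence Analysis

We now bound the number of calls needed to come within $\epsilon$ of the ceiling. The next two theorems involve no limit in $p$, and their constants are absolute.

### 7.1 An algorithm for every decaying model

**Theorem 7.1.** Consider any decaying model with $p=g(0)>0$, any $k\ge2$ and any $\epsilon\in(0,1)$. A genetic algorithm with context size $k$ achieves success probability $x_k^*-\epsilon$ with $O(1/(p\epsilon^2))$ calls and depth $O(\log(2/p)/\epsilon)$.

*Proof.* Write $x=x_k^*$. If $x\le\max\{p,\epsilon\}$, one call suffices. So assume $x>\max\{p,\epsilon\}$.

*Comparison with a quadratic map.* Let $G(z)=z(2-z)/(2-x)$. With $u=(1-z)^2$,
$$\frac{F_k(z)}{z(2-z)}=\frac{g(k)}{1-u}+(f(k)-g(k))\,\frac{1-u^{k/2}}{1-u}.$$
Both terms are non-decreasing in $u$, the second by convexity of $u^{k/2}$. At $z=x$ the ratio equals $1/(2-x)$. Hence $F_k\ge G$ on $(0,x]$ and $F_k\le G$ on $[x,1]$.

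*Reaching layer $j$.* For any widths, the layer sizes of the cluster are dominated by a Galton–Watson process in which an individual has $k$ children with probability $r(k)$ and none otherwise. Since $r(k)(1-(1-z)^k)\le F_k(z)$, this process reaches generation $j$ with probability at most $F_k^{\circ j}(1)\le G^{\circ j}(1)$.

The numbers $e_j=G^{\circ j}(1)-x\ge0$ satisfy
$$e_{j+1}=e_j-\frac{(x+e_j)e_j}{2-x}\le e_j-\frac{e_j^2}2 .$$
So $1/e_j$ grows by at least $1/2$ per step, and we may take $\sigma_j=x+2/j$.

*The sequence $z_j$.* For $0<z<x$, applying $G$ multiplies $z/(x-z)$ by
$$\frac{2-z}{2-x-z}\ge\lambda:=1+\frac x2 .$$
Put $\eta=\epsilon/(2x)$ and $z_j=x/(1+\eta\lambda^j)$. Then $z_{j-1}\le G(z_j)\le F_k(z_j)$ and $z_0\ge x-\epsilon/2$.

Let $L$ be the least integer with $\eta\lambda^L\ge x/p$. Then $z_L\le p$ and $\eta\lambda^L\le2x/p$. Also,
$$L=O\!\left(\frac{\log(2x/p)+\log(x/\epsilon)}{x}\right)=O\!\left(\frac{\log(2/p)}\epsilon\right).$$

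*The number of calls.* We have $\sigma_j/z_j=(1+2/(xj))(1+\eta\lambda^j)$. For $j\le1/x$ this is $O(1/(xj))$, so these indices contribute $O(1/x)$ to $\Sigma$. Every later index contributes at most $\sqrt3\,(1+\sqrt{\eta\lambda^j})$. Summing the geometric series and using $\log t\le\sqrt t$ gives
$$\Sigma+L=O\!\left(\frac{\sqrt{x/p}+\sqrt{x/\epsilon}}{x}\right)=O\!\left(\frac1{\sqrt{p\epsilon}}\right).$$
The last step uses $x>\max\{p,\epsilon\}$. The theorem now follows from (4). ∎

### 7.2 A matching lower bound

**Theorem 7.2.** Consider exponential decay with $1/2<q=(1+\delta)/2\le1/\sqrt3$. Every algorithm with at most $n$ calls succeeds with probability at most
$$p\left(39+12\,\delta^3n\right).$$
In particular, let $\epsilon\le1/20$, $p\le\epsilon/100$ and $q=1/2+\epsilon$. Then success probability $x^*-\epsilon$ requires at least $1/(200\,p\epsilon^2)$ calls.

*Proof.* We may assume that the algorithm is deterministic and has no copies. Put $m=\lceil\delta^{-2}\rceil$, $s=1/m$ and $x=3\delta$.

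For $k\ge2$ we have $kf(k)\le2q$, and $(1-(1-x)^k)/k$ is non-increasing in $k$. Hence
$$\phi_k(x)\le\phi_2(x)=(1+\delta)x-qx^2\le x-\tfrac32\delta^2\le x-s .$$
Also $s\le x$, so Lemma 2.2 applies. Since $1-(1-1/m)^T\ge\min\{T,m\}/(2m)$, it gives
$$\mathbb E\min\{T,m\}\le6m\delta\le12/\delta,\qquad \Pr[T>m]\le6\delta .$$

Run the exploration of Section 4.1, and let $Y_i$ be the number of leaves processed in the first $i$ steps. Processing a leaf does not change $Y_i+|A_i|$. Processing any other call increases it by at most $kf(k)-1\le\delta$ in expectation. Therefore
$$\mathbb E[Y_m+|A_m|]\le1+\delta\,\mathbb E\min\{T,m\}\le13 .$$

On the event $T>m$, apply Lemma 6.3 to $A_m$. Using $H(\delta^2)\le2\delta^2$, we obtain
$$\mathbb EY\le\mathbb E[Y_m+3|A_m|]+\Pr[T>m]\,nH(\delta^2)\le39+12\delta^3n .$$
The first claim follows from (1).

For the second claim, $\delta=2\epsilon$ and $x^*-\epsilon\ge\epsilon$. So we need $\epsilon\le0.39\,\epsilon+96\,p\epsilon^3n$, which implies the stated bound. ∎

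### 7.3 The leading constant

For a boostable family, let $N_p(\epsilon)$ be the least $n$ with $\mathrm{OPT}_p(n)\ge x^*-\epsilon$.

**Corollary 7.3.** For every boostable family and every $\epsilon\in(0,x^*)$,
$$\lim_{p\to0}p\,N_p(\epsilon)=\frac{\log(x^*/\epsilon)}{\theta}\le\frac{2}{e\,\epsilon^2}.$$
For small $\epsilon$, the exponential family with $x^*=\sqrt e\,\epsilon$ attains this bound up to a factor $1-O(\epsilon)$. On that family, the corresponding limit for genetic algorithms is larger by a factor $2+O(\epsilon)$.

*Proof.* The limit follows by inverting the curve in Theorem 4.3. By Proposition 4.6, it is at most $4\log(x^*/\epsilon)/(x^*)^2$. This expression is maximized at $x^*=\sqrt e\,\epsilon$, where it equals $2/(e\epsilon^2)$. The remaining claims follow from Corollary 6.4. ∎

## 8 Conclusion

On hard questions, the optimal performance of a boostable family is described by two numbers, the ceiling and the yield. The logarithmic factors in the call bound of [BCG+25] for exponential decay can be removed at no cost in parallelism. One factor of $1/\epsilon$ can be removed as well, and in the worst case nothing more. The remaining constant depends on how evenly solutions are reused.

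**Future work.** We have no closed form for the yield under exponential decay at a general $q$. Lemma 4.7 ignores that each solution is read a whole number of times. This loses nothing in the uniform model, and nothing to first order near $q=1/2$, but it may matter elsewhere.

**Limitations.** All results concern binary scores and oracles that depend only on the context size and the presence of a correct solution. The scaling law is a limit for a fixed profile, and we give no rate for its error term. The hard oracle in Theorem 7.2 depends on $\epsilon$, so that theorem does not determine the convergence rate of a single fixed oracle as $\epsilon\to0$.
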